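\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\vc}{\mathrm{vc}}
\newcommand{\ec}{\mathrm{ec}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\cost}{\mathrm{cost}}

\title{The trade-off between vertex and edge congestion\\ in tensor network contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $n$ tensors with vertex congestion $\vc$ and edge congestion $\ec$ can be contracted in time $O(n2^{\vc})$, or in space $O(n2^{\ec})$, but the two bounds come from different contraction trees.
We show how to combine the two trees, for networks with arbitrary bond dimensions and no open legs or hyperedges.
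If $r=\vc-\ec\ge1$, then space $O(n2^{\ec})$ suffices for a contraction with $n2^{\vc+(r+2)\log(\ec/r)+O(r)}$ arithmetic operations.
The overhead is independent of $n$.
When $r$ is below a small constant fraction of $\ec$, the exponent is smaller than the best previous one for that amount of space, which uses fast matrix multiplication.
For $\log\ec\ll r\ll\ec$, the term $r\log(\ec/r)$ is worst-case optimal among cancellation-free algorithms, including its leading constant.
A single contraction tree, in contrast, offers no trade-off at all in the worst case.
This answers a question of O'Gorman.
A second bound allows the space to go below $2^{\ec}$, as long as its exponent stays within a small constant fraction of $\vc$.
\end{abstract}

\section{Introduction}

Amplitudes of quantum circuits, partition functions and weighted model counts are all values of tensor networks.
Computing such a value is limited by two resources, time and memory, and a contraction order that is best for one need not be good for the other.

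Markov and Shi~\cite{MS} bounded the time in terms of the treewidth of the line graph of the network.
O'Gorman~\cite{OG} expressed both resources through contraction trees.
The congestion of a vertex of the tree is the logarithm of the cost of one contraction, and the congestion of an edge is the logarithm of the size of one tensor.
Minimizing the largest value over all trees gives the vertex congestion $\vc=\vc(G)$ and the edge congestion $\ec=\ec(G)$ of the graph $G$.
They satisfy $\ec\le\vc\le\frac32\ec$~\cite{Bienstock}.
Theorem~1 of~\cite{OG} offers, up to constant factors, a choice between two guarantees:\footnote{The factor $n$ in the second pair is absent from the statement in~\cite{OG} but present in its proof.}
\begin{equation}\label{eq:old}
(\text{time},\text{space})=\bigl(n2^{\vc},\,n2^{\vc}\bigr)
\qquad\text{or}\qquad
\bigl(n2^{1.5\,\ec},\,n2^{\ec}\bigr).
\end{equation}
That paper leaves open whether the two congestions can be minimized together, and what the trade-off is otherwise, in particular on grids.

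Several improvements of~\eqref{eq:old} are known.
Fast matrix multiplication, used as Dorn~\cite{Dorn} used it on branch decompositions, replaces $1.5$ by any constant above $\omega/2$, and $\omega/2\le9/8$ by~\cite{omega}.
\emph{Slicing}, which loops over some indices instead of storing them, is the usual remedy for a shortage of memory~\cite{Pednault,DV}.
Applied recursively, as in~\cite{Darwiche,ACLPT,AC}, it saves a factor $2^r$ in space for a factor $n^{O(r)}$ in time.
Deeds, Merkl, Pichler and Suciu~\cite{DMPS} compare several classes of plans with nested loops and caches.
Finally, following the recent refutations of the Exponential Time Hypothesis, Gaspers~\cite{Gaspers} contracts a network of total weight $W$ and maximum weighted degree $\Delta$ in time $2^{O(W/\sqrt{\log(2+W/\Delta)})}$ and polynomial space.
That bound is not controlled by the congestions.
To our knowledge, the best time guarantee for space $O(n2^{\ec})$ in terms of $n$, $\vc$ and $\ec$ has thus been the smaller of
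\[
n\,2^{(9/8+o(1))\ec}\qquad\text{and}\qquad 2^{\vc}\,n^{O(1+\vc-\ec)}.
\]
The first does not approach $n2^{\vc}$ as the gap $\vc-\ec$ closes, and the second is not polynomial in $n$.

We obtain a bound with both properties.
The oversized tensors of a time-optimal tree lie along paths.
We use a space-optimal tree to rearrange each path so that many indices stay untouched for long stretches, and such indices can be sliced at no cost.
Throughout, logarithms are binary and networks have no open legs or hyperedges.
As in~\cite{OG}, time counts arithmetic operations, space counts stored entries, and the search for optimal trees is not charged.

\begin{theorem}\label{thm:main}
Let $s\ge\ec(G)$ and suppose that $r=\vc(G)-s\ge1$.
Then a tensor network on $G$ can be contracted simultaneously in
\[
\text{time}\quad n\,2^{\vc(G)+(r+2)\log(s/r)+O(r)}
\qquad\text{and}\qquad
\text{space}\quad O(n2^{s}).
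\]
The implied constants are absolute, and only additions and multiplications are used.
\end{theorem}

At $r=\gamma s$ the time exponent is $(1+O(\gamma\log(1/\gamma)))\vc$, however large the network is.
The constant in $O(r)$ is large, and we have not optimized it, so the gain over $\frac98\ec$ is proved only for $\gamma$ below a small absolute constant.
We do not lower the exponent $\vc$ itself.

The method also reaches below $2^{\ec}$.
Let $\Lambda_s(G)$ be the least vertex congestion of a contraction tree with vertices of \emph{arbitrary degree} and edge congestion at most $s$.
It is at most $\frac32s$ when $s\ge\ec(G)$, and never exceeds the total weight of $G$.

\begin{theorem}\label{thm:general}
Let $s$ be at least the maximum weighted degree of $G$, and suppose that $r=\vc(G)-s$ satisfies $1\le r\le s/10^4$.
Then a tensor network on $G$ can be contracted simultaneously in time $n\,2^{\vc(G)+O(r\log(\Lambda_s(G)/r))}$ and space $O(n2^s)$.
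\end{theorem}

Our lower bounds use trapezoids of the square lattice.
For integers $5\le v<h$, let $G_{v,h}$ be the subgraph induced by the points $(i,j)$ with $i\ge1$, $1\le j\le v$ and $i+j\le h$, with all bond dimensions equal to $2$.
On these graphs, no contraction tree does appreciably better than one of the two choices in~\eqref{eq:old}.

\begin{theorem}\label{thm:trees}
Let $k\ge6$ be even, $h=3k/2$ and $k\le v<h$.
Then $\ec(G_{v,h})=k$ and $v\le\vc(G_{v,h})\le v+3$.
Every contraction tree of $G_{v,h}$ has vertex congestion at least $\frac32k-1$ or edge congestion at least $v$.
\end{theorem}

A \emph{cancellation-free program} is a straight-line program of additions and multiplications with nonnegative constants.
It may slice, cache, recompute and mix contraction trees freely.

\begin{theorem}\label{thm:lower}
Let $0<\rho\le(h-v)/2$ and $L=\log((h-v)/\rho)$.
A cancellation-free program that contracts $G_{v,h}$ for all values of the entries, using at most $2^{v-\rho}/(2h)$ registers, has at least $2^{v+\rho(L-\log L-2)-3}$ instructions.
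\end{theorem}

Take $h=3k/2$ and $v=k+r$ with $r/\log k\to\infty$ and $r/k\to0$.
For space $2^kn^{O(1)}$, Theorem~\ref{thm:lower} applies with $\rho=r-O(\log k)$ and requires time $2^{\vc+(1-o(1))r\log(k/r)}$.
This matches Theorem~\ref{thm:main}, including the leading constant of the overhead.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:costs} sets out the accounting for slicing.
Section~\ref{sec:corridors} contains the structural argument, from which Section~\ref{sec:proofs} derives Theorems~\ref{thm:main} and~\ref{thm:general}.
Section~\ref{sec:extensions} gives two consequences, and Section~\ref{sec:conclusion} lists open problems.
The lower bounds are proved in Appendix~\ref{sec:lower}.

\section{Background}\label{sec:background}

\subsection{Tensor networks and cuts}

A tensor network is a graph $G=(V,E)$ with a tensor at each of its $n\ge2$ vertices.
We call the edges of $G$ \emph{wires}.
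A wire $e$ carries an index with $2^{w(e)}$ values.
The value of the network is the sum, over all assignments to the wires, of the product of the selected entries.

For $X\subseteq V$, let $\bar X=V\setminus X$, let $\delta(X)$ be the set of wires between $X$ and $\bar X$, and let $f(X)=w(\delta(X))$.
Summing over the wires inside $X$ gives the \emph{tensor of $X$}, which has $2^{f(X)}$ entries.
We write $w(X,Y)$ for the weight of the wires between disjoint sets $X$ and $Y$.
The following relations can be checked one wire at a time:
\begin{align}
f(X)+f(Y)&=f(X\cap Y)+f(X\cup Y)+2w(X\setminus Y,\,Y\setminus X),\label{eq:sub}\\
f(X)+f(Y)&\ge f(X\setminus Y)+f(Y\setminus X).\label{eq:posi}
\end{align}
For $Z\subseteq Z'$, the wires \emph{shared} by $\delta(Z)$ and $\delta(Z')$ have weight
\begin{equation}\label{eq:shared}
\sh(Z,Z')=w(Z,V\setminus Z')=\tfrac12\bigl(f(Z)+f(Z')-f(Z'\setminus Z)\bigr).
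\end{equation}
They belong to $\delta(Q)$ for every $Q$ with $Z\subseteq Q\subseteq Z'$.

\subsection{Congestion}

\begin{definition}[Contraction tree]
A \emph{multiway tree} of $G$ is a tree with leaf set $V$ whose internal vertices have degree at least $3$.
It is a \emph{contraction tree} if all these degrees equal $3$.
Each wire is routed along the path between its ends.
The \emph{congestion} of a vertex or edge of the tree is the weight of the wires routed through it.
\end{definition}

An edge of the tree divides $V$ into two \emph{branches} $X$ and $\bar X$, and has congestion $f(X)$.
The branches at an internal vertex partition $V$, and its congestion is the weight of the wires joining different parts.
In a contraction tree this is half the sum of the congestions of its three edges.
Restricting a tree to a subset $Y$ of its leaves gives a tree of $G[Y]$ and increases no congestion.
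Refining a multiway tree to a contraction tree does not increase its vertex congestion, so $\Lambda_s(G)\ge\vc(G)$.
Multiway trees correspond to the merged clusters with which Dechter and El Fattah~\cite{DE} save space in graphical models.

We \emph{root} a contraction tree by subdividing an edge, and then identify each vertex with the set of leaves below it.
The vertex $X$ computes the tensor of $X$ from those of its children.

\section{Contraction costs}\label{sec:costs}

Fix a space exponent $s>0$.
A \emph{block} is a connected set $K$ of internal vertices of a rooted contraction tree.
Its inputs are the tensors that enter it from below, and its output is the tensor of its top vertex.
Its \emph{inner edges} are the tree edges with both ends in $K$, and its wires are those routed through a vertex of $K$.

A \emph{box} restricts each wire of $K$ to a nonempty subset of its values.
To \emph{run} $K$ on a box is to add, for every assignment in the box, the product of the input entries to the corresponding entry of an output array.

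\begin{definition}[Cost]
A block has \emph{cost at most $c$} if it can be run on every box with at most $2^c$ multiplications at each of its vertices, using one scratch array of at most $2^s$ entries per inner edge and $O(1)$ further entries.
\end{definition}

In the procedures below, each product is added to one array entry, and each entry that is reset to zero then receives a product.
So the number of all operations is proportional to the number of multiplications.
The next lemma records the standard uses of slicing.

\begin{lemma}[Slicing]\label{lem:slicing}
Let $K$ be a block and $F$ a set of its wires.
\begin{enumerate}
\item[(a)] Suppose that removing an inner edge of congestion at most $s+x$, where $x\ge0$, leaves two blocks of cost at most $c$.
Then $K$ has cost at most $c+x+2$.
\item[(b)] Suppose that removing any number of inner edges, each carrying weight at most $s$ outside $F$, leaves blocks of cost at most $c$.
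Then $K$ has cost at most $c+w(F)$.
\item[(c)] Suppose that every vertex of $K$ has congestion at most $c$ and carries all of $F$, and that every inner edge carries weight at most $s$ outside $F$.
Then $K$ has cost at most $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let the wires of the edge have $d_1,\dots,d_m$ values in the given box.
If $d_1\cdots d_m\le2^s$, keep the box whole.
Otherwise let $j$ be maximal with $d_1\cdots d_j\le2^s$, and put $b=\lfloor2^s/(d_1\cdots d_j)\rfloor$, so that $1\le b<d_{j+1}$.
Divide the values of wire $j+1$ into $\lceil d_{j+1}/b\rceil$ groups of size at most $b$, and those of wires $j+2,\dots,m$ into singletons.
Each of the two roundings loses at most a factor $2$, so there are at most $2^{x+2}$ sub-boxes.
On each of them the tensor on the edge has at most $2^s$ entries.
For each sub-box, reset the array of the edge, run the lower block into it, and run the upper block.
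This is correct because the wires common to the two blocks are exactly those of the edge.

(b) For each assignment to $F$, run the blocks from the bottom up, storing the tensors on the removed edges.

(c) For each assignment to $F$, perform the contractions one by one.
Each takes at most $2^{c-w(F)}$ multiplications.
\end{proof}

\section{Corridors}\label{sec:corridors}

In this section $r\ge1$ and $s\ge10^4r$.
We fix a multiway tree $R$ of $G$ with edge congestion at most $s$ and vertex congestion at most $\Lambda$, where $\Lambda\ge s$.

A \emph{chain} is a sequence $Z_0\subseteq\dots\subseteq Z_m$ of subsets of $V$, and its \emph{differences} are the sets $Z_i\setminus Z_{i-1}$.
It defines a block, which contracts the tensor of $Z_0$ with the tensors of the nonempty differences in turn.
For now, the tensors of the differences are regarded as given.

\begin{definition}[Corridor]
A chain $P_0\subseteq\dots\subseteq P_p$ is \emph{slow} if $f(P_t)\le s+r$ for all $t$ and every difference $D$ has $f(D)\le2r$.
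Its \emph{sections} are all the sets $Z$ with $P_0\subseteq Z\subseteq P_p$.
A slow chain is a \emph{corridor} if every section $Z$ has nonnegative \emph{excess} $\ex(Z)=f(Z)-s$.
\end{definition}

\subsection{Uncrossing}

The first two lemmas adapt the uncrossing argument behind linked decompositions~\cite{Thomas,GGW}.

\begin{lemma}\label{lem:uncross}
Suppose that $f\ge m$ on all sections of a chain $P_0\subseteq\dots\subseteq P_p$, and let $Z$ be a section.
If $D$ is a section, then $f(D\cap Z)$ and $f(D\cup Z)$ are at most $f(D)+f(Z)-m$.
If $D\subseteq P_p\setminus P_0$, then $f(D\cap Z)$ and $f(D\setminus Z)$ obey the same bound.
\end{lemma}

\begin{proof}
In the first case $D\cap Z$ and $D\cup Z$ are sections, and we apply~\eqref{eq:sub}.
In the second case $D\cup Z$ and $Z\setminus D$ are sections, and we apply~\eqref{eq:sub} and~\eqref{eq:posi}.
\end{proof}

Call a set $X$ \emph{heavy} if $f(X)>s$, and \emph{light} otherwise.

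\begin{lemma}\label{lem:relink}
Every slow chain can be replaced by a slow chain with the same ends in which each maximal run of consecutive heavy sets is a corridor.
\end{lemma}

\begin{proof}
We use induction on $|P_p\setminus P_0|$.
The maximal runs can be treated separately, so assume that all $P_t$ are heavy.
Let $Z$ be a section minimizing $f$.
If $f(Z)\ge s$, we are done.
Otherwise $P_0\subsetneq Z\subsetneq P_p$.
By Lemma~\ref{lem:uncross} with $m=f(Z)$, the chains $(P_t\cap Z)_t$ and $(P_t\cup Z)_t$ are slow.
Apply the induction hypothesis to both, and join the results at the light set $Z$.
\end{proof}

For the rest of the section, fix a corridor $P_0\subseteq\dots\subseteq P_p$.
For sections $Z\subseteq Z'$, let $\cost(Z,Z')$ be the least cost of a chain from $Z$ to $Z'$ whose differences $D$ all satisfy $f(D)\le3000r$.
We take it to be $0$ if $Z=Z'$.
Lemma~\ref{lem:slicing}(a) gives, for sections $Z\subseteq Z'\subseteq Z''$,
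\begin{equation}\label{eq:join}
\cost(Z,Z'')\le\max\{\cost(Z,Z'),\,\cost(Z',Z'')\}+\ex(Z')+2.
\end{equation}
The \emph{sweep} from $Z$ to $Z'$ is the chain $Q_t=Z\cup(P_t\cap Z')$, $0\le t\le p$.

\begin{lemma}[Sweeps]\label{lem:sweep}
Let $Z\subseteq Z'$ be sections of excess at most $x$, where $r\le x\le750r$.
The sets of the sweep have excess at most $3x$, and its differences have $f\le4x$.
If moreover $\sh(Z,Z')\ge3x$, then $\cost(Z,Z')\le s+5x$.
\end{lemma}

\begin{proof}
Two applications of Lemma~\ref{lem:uncross} with $m=s$ give the bounds $r+2x\le3x$ and $2r+2x\le4x$.
Hence every contraction of the sweep has congestion at most $\frac12(2(s+3x)+4x)=s+5x$.
Apply Lemma~\ref{lem:slicing}(c) with $F$ the set of shared wires.
\end{proof}

\subsection{Corridors that divide lengthwise}

Suppose that the vertices are partitioned so that no part carries almost all of the wires of the corridor.
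Then the parts can be advanced one at a time, and the wires of the waiting parts are shared.

\begin{lemma}\label{lem:divide}
Let $r\le\xi\le168r$, and let $Q_0\subseteq\dots\subseteq Q_m$ be sections of excess at most $\xi$ whose differences have $f\le2\xi$.
Let $\mathcal X$ be a partition of $V$ such that the \emph{cross wires}, those joining different parts, have weight at most $\Lambda$.
Suppose that
\begin{equation}\label{eq:divide}
w(X\cap I,\,V\setminus I)\le2s-25\xi
\end{equation}
for every $X\in\mathcal X$ and every $I=Q_{t'}\setminus Q_t$ with $t<t'$.
Then
\[
\cost(Q_0,Q_m)\le s+(\xi+2)\log(\Lambda/r)+O(\xi).
\]
\end{lemma}

\begin{proof}
Call an interval $[t,t']$ \emph{quiet} if the cross wires with both ends in $Q_{t'}\setminus Q_t$ have weight at most $\xi$.
Starting at $0$, alternately take a maximal quiet interval, possibly of length zero, and a single step.
Each such pair encloses cross wires of weight more than $\xi$, and different pairs enclose disjoint sets of wires.
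This divides $[0,m]$ into at most $2\Lambda/\xi+1\le3\Lambda/r$ intervals.
We show that each has cost $s+O(\xi)$.
The lemma then follows by joining them with~\eqref{eq:join} along a balanced binary tree, of depth at most $\lceil\log(3\Lambda/r)\rceil$.

A single step is one contraction, of congestion at most $s+2\xi$.
For a quiet interval, write $Q=Q_t$, $Q'=Q_{t'}$ and $I=Q'\setminus Q$.
If $U$ is a union of parts, then by~\eqref{eq:sub},
\[
f\bigl(Q\cup(I\cap U)\bigr)+f\bigl(Q\cup(I\setminus U)\bigr)\le f(Q)+f(Q')+2\xi\le2s+4\xi.
\]
Both sets on the left are sections, so each has excess at most $4\xi$.
Adding the sets $I\cap X$ to $Q$ one at a time therefore gives sections $Q=Z^0\subseteq Z^1\subseteq\dots\subseteq Z^l=Q'$ of excess at most $4\xi$.
By~\eqref{eq:divide} and quietness, $f(I\cap X)\le2s-24\xi$.
So~\eqref{eq:shared} gives $\sh(Z^i,Z^{i+1})\ge12\xi$ for every $i$.

Let $j$ be maximal with $\sh(Q,Z^j)\ge12\xi$; the index $0$ qualifies.
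If $j=l$, Lemma~\ref{lem:sweep} with $x=4\xi$ applies to $(Q,Q')$.
Otherwise, every wire of $\delta(Z^{j+1})$ lies in $\delta(Q)$, lies in $\delta(Q')$, or is a cross wire inside $I$.
Hence
\[
\sh(Z^{j+1},Q')\ge s-12\xi-\xi\ge12\xi.
\]
Now Lemma~\ref{lem:sweep} applies to each of $(Q,Z^j)$, $(Z^j,Z^{j+1})$ and $(Z^{j+1},Q')$.
Two uses of~\eqref{eq:join} give $\cost(Q,Q')\le s+O(\xi)$.
\end{proof}

\subsection{General corridors}

We use $R$ to find such partitions.
The \emph{head} of a wire of $\delta(P_t)$ is its end outside $P_t$.
Let $\mu_t(X)$ be the weight of the wires of $\delta(P_t)$ with head in $X$, and put $\theta=27r$.
We say that $X$ \emph{holds} the index $t$ if $\mu_t(\bar X)\le\theta$.
If $X$ holds $t$, then so does every superset of $X$, and $\bar X$ does not.

For $c\le d$ and any $X\subseteq V$, consider the section $Z=P_c\cup(X\cap P_d)$.
Take a wire from $y\in Z$ to $z\notin Z$.
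If $z\in X$ then $z\notin P_d$, and if $y\notin P_c$ then $y\in X$.
So the wire is of at least one of three types:
\begin{enumerate}
\item[(i)] it lies in $\delta(P_d)$ and has its head in $X$;
\item[(ii)] it lies in $\delta(P_c)$ and has its head in $\bar X$;
\item[(iii)] it joins $X\cap(P_d\setminus P_c)$ to $\bar X\setminus P_c$, and hence lies in $\delta(X)$.
\end{enumerate}
A \emph{crossing} is a triple $(X,c,d)$ in which $X$ is a branch of $R$, $c<d$, $X$ holds $c$, and $\bar X$ holds $d$.
For a crossing, types (i) and (ii) have total weight at most $2\theta$.
Therefore type (iii) has weight at least $s-2\theta$, and
\begin{equation}\label{eq:crossing}
\ex\bigl(P_c\cup(X\cap P_d)\bigr)\le2\theta.
\end{equation}

\begin{lemma}[No return]\label{lem:return}
There are no branch $X$ and indices $c<d<e$ such that $X$ holds $c$ and $e$ while $\bar X$ holds $d$.
\end{lemma}

\begin{proof}
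The crossings $(X,c,d)$ and $(\bar X,d,e)$ would each give wires of $\delta(X)$ of weight at least $s-2\theta$.
In the first family the end in $X$ lies in $P_d$, and in the second it lies outside $P_d$.
The families are thus disjoint, and $f(X)\ge2s-4\theta>s$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:free}
If no crossing has both of its indices in $[c,d]$, then
\[
\cost(P_c,P_d)\le s+(r+2)\log(\Lambda/r)+O(r).
\]
\end{lemma}

\begin{proof}
At most one side of each edge of $R$ holds an index in $[c,d]$.
Direct the edge toward that side, or arbitrarily if there is none.
Some vertex $u$ of $R$ has no outgoing edge.
We apply Lemma~\ref{lem:divide} to $P_c,\dots,P_d$ with $\xi=r$.
If $u$ is internal, let $\mathcal X$ consist of its branches, and if $u$ is a leaf, let $\mathcal X=\{\{u\},V\setminus\{u\}\}$.
The cross wires have weight at most $\Lambda$.
A part $\{u\}$ satisfies~\eqref{eq:divide} because $f(\{u\})\le s$.
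Any other part $X$ holds no $t\in[c,d]$, so $\mu_t(X)<s+r-\theta$.
For $I=P_{t'}\setminus P_t$ this gives
\[
w(X\cap I,\,V\setminus I)\le\mu_t(X)+f(P_{t'})\le2s+2r-\theta=2s-25r.\qedhere
\]
\end{proof}

Where crossings do occur, the corridor follows a path of $R$.
The edges of that path supply sections that can all be stored after one small set of wires has been sliced.

\begin{lemma}[Corridor lemma]\label{lem:corridor}
We have $\cost(P_0,P_p)\le s+O(r\log(\Lambda/r))$.
If $R$ is a contraction tree, then $\cost(P_0,P_p)\le s+(r+2)\log(\Lambda/r)+O(r)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:free} we may assume that there is a crossing.
Choose a crossing $(X,a',a)$ with $a$ minimal, and a crossing $(Y,b,b')$ with $b$ maximal.
Lemma~\ref{lem:free} applies to $[0,a-1]$ and to every subinterval of $[b+1,p]$, and a single step of the corridor has cost at most $s+2r$.
If $b<a$, we join $[0,a-1]$, one step, and $[a,p]$ by~\eqref{eq:join}.
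So assume that $a'<a\le b<b'$.
By four uses of~\eqref{eq:join}, it suffices to bound $\cost(P_a,P_b)$.

\emph{A chain of sections from $R$.}
Since $X$ and $Y$ are branches of one tree, one of $X\subseteq Y$, $Y\subseteq X$, $X\subseteq\bar Y$ and $\bar Y\subseteq X$ holds.
Lemma~\ref{lem:return} excludes the last three.
If $Y\subseteq X$, then $X$ holds $a'$ and $b$ while $\bar X$ holds $a$, which also forces $a<b$.
If $X\subseteq\bar Y$, then $\bar Y$ holds $a'$ and $b'$ while $Y$ holds $b$.
If $\bar Y\subseteq X$, then $X$ holds $a'$ and $b'$ while $\bar X$ holds $a$.

Thus there are branches $X=X_0\subset X_1\subset\dots\subset X_q=Y$ belonging to consecutive edges of a path of $R$.
Put $X_{-1}=\emptyset$, $X_{q+1}=V$ and
\[
Z_i=P_a\cup(X_i\cap P_b),\qquad -1\le i\le q+1,
\]
so that $Z_{-1}=P_a$ and $Z_{q+1}=P_b$.
For $0\le i\le q$, the triple $(X_i,a',b')$ is a crossing.
We obtain $Z_i$ from its section in~\eqref{eq:crossing} by intersecting with $P_b$ and adding $P_a$.
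Lemma~\ref{lem:uncross} therefore gives $\ex(Z_i)\le2\theta+2r=56r$, for all $i$.

\emph{Consecutive sections.}
For $0\le i\le q+1$, the set $X_i\setminus X_{i-1}$ is a single branch or a union of branches at one vertex of $R$.
If $R$ is a contraction tree, it is a single branch.
Let $B$ be any of these branches.
Then $\bar B$ holds some $c\le a$ and some $d\ge b$.
Indeed, take $(c,d)=(a,b')$ if $i=0$, $(a',b)$ if $i=q+1$, and $(a',b')$ otherwise.
A wire leaving $B\cap(P_d\setminus P_c)$ either leaves $B$, or lies in $\delta(P_c)$ or $\delta(P_d)$ and has its head in $B$.
So $f(B\cap(P_d\setminus P_c))\le s+2\theta$.
By Lemma~\ref{lem:uncross}, all sections $P_a\subseteq Q\subseteq Q'\subseteq P_b$ satisfy
\begin{equation}\label{eq:side}
f\bigl(B\cap(Q'\setminus Q)\bigr)\le s+54r+\ex(Q)+\ex(Q').
\end{equation}

If $R$ is a contraction tree, this gives $f(Z_i\setminus Z_{i-1})\le s+166r$.
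Hence $\sh(Z_{i-1},Z_i)\ge s/2-83r\ge168r$, and Lemma~\ref{lem:sweep} with $x=56r$ gives $\cost(Z_{i-1},Z_i)\le s+O(r)$.

For general $R$, apply Lemma~\ref{lem:divide} to the sweep from $Z_{i-1}$ to $Z_i$, with $\xi=168r$.
Use the partition $\{X,\bar X\}$ if $i=0$, the partition $\{Y,\bar Y\}$ if $i=q+1$, and otherwise the branches at the common vertex of the edges of $X_{i-1}$ and $X_i$.
Parts outside $X_i\setminus X_{i-1}$ do not meet $Z_i\setminus Z_{i-1}$.
For the other parts, \eqref{eq:divide} follows from~\eqref{eq:side}, because $s+54r+2\xi\le2s-25\xi$.
So $\cost(Z_{i-1},Z_i)\le s+O(r\log(\Lambda/r))$.

\emph{Joining the sections.}
We cannot use~\eqref{eq:join} at every $Z_i$, since $q$ is unbounded.
Let $j$ be maximal with $\sh(P_a,Z_j)\ge168r$, and let $j'$ be minimal with $\sh(Z_{j'},P_b)\ge168r$.
These exist because $-1$ and $q+1$ qualify.
By Lemma~\ref{lem:sweep}, $\cost(P_a,Z_j)$ and $\cost(Z_{j'},P_b)$ are at most $s+O(r)$.
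If $j'\le j$, then $\sh(Z_j,P_b)\ge168r$ as well, and we finish by using~\eqref{eq:join} at $Z_j$.

Otherwise let
\[
F=\bigcup_{j<i<j'}\delta(Z_i)\cap\bigl(\delta(P_a)\cup\delta(P_b)\bigr).
\]
The sets $\delta(Z_i)\cap\delta(P_a)$ decrease with $i$, and the sets $\delta(Z_i)\cap\delta(P_b)$ increase.
By the choice of $j$ and $j'$, this gives $w(F)\le336r$.
For $j<i<j'$, the classification (i)--(iii) shows that $\delta(Z_i)\setminus F\subseteq\delta(X_i)$, which has weight at most $s$.
Lemma~\ref{lem:slicing}(b) now yields
\[
\cost(Z_j,Z_{j'})\le\max_i\cost(Z_{i-1},Z_i)+336r.
\]
Using~\eqref{eq:join} at $Z_j$ and $Z_{j'}$ completes the proof.
\end{proof}

\section{Contraction in limited space}\label{sec:proofs}

It remains to locate the corridors and to compute the tensors of their differences.
The differences are handled recursively, and the overhead must not accumulate.
We therefore restart from the original two trees in every recursive call.
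The boundary of each subproblem is kept small by splitting it evenly, a device from the treewidth approximation of Robertson and Seymour~\cite{RS}.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:general}]
In Theorem~\ref{thm:main} we have $r\le s/2$.
If $r>s/10^4$ there, then $\frac32\ec\le\vc+5000r$, and the second pair in~\eqref{eq:old} suffices.
So assume that $s\ge10^4r$.
For Theorem~\ref{thm:main}, let $R$ be a contraction tree of edge congestion at most $s$, and let $\Lambda=\frac32s$.
For Theorem~\ref{thm:general}, let $R$ attain $\Lambda=\Lambda_s(G)$.
Let $c\ge s+2r$ be the corresponding bound of Lemma~\ref{lem:corridor}.
Let $T$ be a contraction tree of vertex congestion $s+r$.

We give a procedure that computes the tensor of any nonempty set $Y\subseteq V$ whose boundary in $G$ has weight at most $\beta=9000r$.
Note that $\beta\le s$.
The value of the network is the case $Y=V$.
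If $|Y|=1$, the tensor is an input.
Otherwise restrict $T$ and $R$ to $H=G[Y]$.
Below, $f$, heaviness and costs refer to $H$.

\emph{Rooting.}
Give each vertex of $Y$ the weight of its wires to $V\setminus Y$.
The restricted tree $T$ has an edge such that each side either is a single leaf or has weight at most $2\beta/3$.
Indeed, if some leaf has more than a third of the total, take its edge.
Otherwise there is an edge with at most two thirds of the total on each side, as in any leaf-weighted binary tree.
Root the tree at this edge.

\emph{Finding the corridors.}
The three edges at an internal vertex have congestions summing to at most $2(s+r)$.
So if two of them exceed $s$, the third is below $2r$.
Hence a heavy vertex has at most one heavy child, and if it has one, its other child has $f\le2r$.
The leaves and the root are light.
The heavy vertices therefore form disjoint maximal ascending paths, and each of these is a slow chain.

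Take those paths that are not contained in a difference of another one.
Replace each by the chain from Lemma~\ref{lem:relink}, and treat the differences of the new chain as leaves.
In the resulting tree, every maximal ascending path of heavy vertices is a corridor, and every internal vertex has congestion at most $s+2r$.
Now replace each corridor by a chain from Lemma~\ref{lem:corridor}, whose differences become the new leaves.
Call the final tree $T'$.

\emph{The cost of $T'$.}
Remove all light inner edges that are not inside a replaced corridor.
This is free, by Lemma~\ref{lem:slicing}(b) with $F=\emptyset$.
Each remaining block consists of a light top vertex and at most two replaced corridors, each with the vertex that forms its first set.
Apply Lemma~\ref{lem:slicing}(a), with $x=r$, at the at most four ends of these corridors.
What remains are single vertices and blocks of cost at most $c$.
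So the block of all internal vertices of $T'$ has cost at most $c+4(r+2)$.

\emph{Recursion.}
The leaves of $T'$ partition $Y$ into at least two sets.
A leaf $D$ with $|D|\ge2$ has $f(D)\le3000r$ and lies on one side of the root, and that side is not a single vertex.
Its boundary in $G$ thus has weight at most $3000r+2\beta/3=\beta$.
First compute the tensors in $G$ of all leaves recursively, and store them.
Then, for each of the at most $2^\beta$ assignments to the boundary of $Y$, run $T'$ to obtain one entry of the tensor of $Y$.

\emph{Totals.}
Each recursive call is made once, outside all loops.
The trees $T'$ of all calls have $n-1$ internal vertices in total, and each vertex performs at most $2^{\beta+c+4(r+2)}$ multiplications.
The time is thus $n2^{c+O(r)}$, as claimed in both theorems.
At any moment, the stored tensors of leaves belong to disjoint sets, and each has at most $2^s$ entries.
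Besides these there are the $n$ inputs, one output array and fewer than $n$ scratch arrays, each with at most $2^s$ entries.
The space is $O(n2^s)$.
\end{proof}

\section{Extensions and generalizations}\label{sec:extensions}

Theorem~\ref{thm:main} is strongest when the gap between the congestions is small, and fast matrix multiplication is strongest when it is large.
Together they improve the worst-case price of optimal space, measured against $\vc$.

\begin{corollary}
Given the bound $\omega\le9/4$ of~\cite{omega}, there is an absolute constant $\kappa<9/8$ such that every complex tensor network can be contracted simultaneously in time $O(n2^{\kappa\,\vc})$ and space $O(n2^{\ec})$.
\end{corollary}

\begin{proof}
Let $r=\vc-\ec$.
If $r<1$, use the first pair in~\eqref{eq:old}.
By Theorem~\ref{thm:main}, there is $\gamma>0$ such that time $n2^{1.1\vc}$ suffices whenever $1\le r\le\gamma\,\ec$.
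If $r>\gamma\,\ec$, use a tree of edge congestion $\ec$.
Each contraction is a matrix product with dimensions $a\le b\le c$, in some order, where $bc\le2^{\ec}$.
For fixed $\omega_0>9/4$, multiplying $a\times a$ blocks takes $O(bc\,a^{\omega_0-2})=O(2^{\omega_0\ec/2})$ operations and $O(2^{\ec})$ space.
Since $\ec<\vc/(1+\gamma)$, it suffices to choose $\omega_0<\frac94(1+\gamma)$.
\end{proof}

Theorem~\ref{thm:general} applies to grids.
Fix the dimension $d\ge2$ and the bond dimension, and consider the grid of side $\ell$, for which $\vc=\Theta(\ell^{d-1})$.
Divide it into a large constant number of nearly equal rectangular cells.
Contract each cell in lexicographic order, and join all cells at one vertex of a multiway tree.
Every initial segment of a cell meets each axis-parallel line in an interval.
With enough cells, the edge congestion is therefore at most $\vc/2$, and the vertex congestion is $O(\vc)$.
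So for fixed $0<\varepsilon\le10^{-5}$ and large $\ell$, space $O(n2^{(1-\varepsilon)\vc})$ is compatible with time $n2^{(1+O(\varepsilon\log(1/\varepsilon)))\vc}$.

Some dependence on $\Lambda_s$ is unavoidable below $\ec$, at least without cancellation.
The strip $G_{v,h}$ with $h=v^C$, for an integer $C\ge2$, has both congestions between $v$ and $v+3$ (see Appendix~\ref{sec:lower}).
By Theorem~\ref{thm:lower}, space $2^{(1-\varepsilon)v}$ then forces time $2^{\Omega(\varepsilon Cv\log v)}$ for fixed $\varepsilon\in(0,1)$ and large $v$.

\section{Conclusion}\label{sec:conclusion}

A time-optimal and a space-optimal contraction tree can be merged into one sliced computation, at a price that depends only on their two congestions.
For cancellation-free algorithms and $\log\ec\ll\vc-\ec\ll\ec$, we have determined the worst-case price to leading order.
The following questions remain.
\begin{itemize}
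\item What is the exact worst-case trade-off when $\vc-\ec$ is a fixed fraction of $\ec$?
Much smaller constants would also be needed for practical use.
\item Can cancellation remove the overhead?
If $\omega=2$, it can be reduced to $2^{o(\ec)}$.
\item Does Theorem~\ref{thm:main} extend to hyperedges, and so to treewidth and branchwidth in general?
Our proof uses~\eqref{eq:sub} and~\eqref{eq:shared} as identities, which requires wires with two ends.
\end{itemize}

\appendix
\section{Lower bounds for trapezoids}\label{sec:lower}

The \emph{bag} of a tree vertex is the set of wires routed through it.
We use a version of the brambles of Seymour and Thomas~\cite{ST}.
Here a \emph{bramble} is a family of connected subgraphs, each containing a wire, any two of which share a vertex.
In a contraction tree, the internal vertices on the routes of one member form a subtree, and any two of these subtrees meet.
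By the Helly property of subtrees, some internal vertex has a bag that \emph{hits} the bramble, meaning that it contains a wire of each member.
If two bags hit the same member, then so does the set of wires on each tree edge between them.

In $G_{v,h}$, row $j$ and column $i$ are the paths formed by the points with that second and first coordinate, respectively.
The columns $1,\dots,h-v$ are \emph{full}: they meet every row.
A \emph{cross} is the union of a row and a column that meet.
The crosses form a bramble, since of any two, the one with the smaller column meets the row of the other.

\begin{lemma}\label{lem:rows}
A set of fewer than $h-1$ wires that hits every cross contains a wire of every row.
\end{lemma}

\begin{proof}
Suppose that $j$ is the first row missed.
The set then contains wires of the rows $1,\dots,j-1$ and of the columns $1,\dots,h-j$, which makes $h-1$ wires.
\end{proof}

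\begin{proof}[Proof of Theorem~\ref{thm:trees}]
The first two paragraphs hold for all $5\le v<h$.
Take a tree of vertex congestion below $h-1$, and a bag that hits all crosses.
By Lemma~\ref{lem:rows}, the bag has at least $v$ horizontal wires, and hence fewer than $h-v$ vertical ones.
So it misses a full column, which must lie in one branch $X$ at that vertex.
Every row meets $X$.
No row lies inside $X$, since each contains a wire of the bag.
Hence $f(X)\ge v$.
This proves the dichotomy, and also $\vc\ge v$.

Next, contract the vertices column by column from the left, going upward in each column.
Every initial segment has $f\le v+1$, and degrees are at most $4$.
So $\vc\le v+3$.

Now let $k=2m$ and $h=3m$.
By the dichotomy, $\ec\ge\min\{v,\lceil\frac23(h-1)\rceil\}=k$.
For the reverse inequality it suffices to treat the whole triangle $\{i,j\ge1,\ i+j\le3m\}$, which contains $G_{v,h}$.
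Contract the following three sets separately, and join them at one vertex.
\begin{itemize}
\item Contract $\{i,j\le m\}$ row by row from the bottom, each row from the left.
An initial segment cuts at most one wire in each of $m$ rows and $m$ columns.
\item Contract $\{j>m\}$ row by row from the top, each row from the left.
An initial segment cuts at most one wire in each of $2m-1$ columns, and at most one horizontal wire.
\item Contract $\{i>m,\ j\le m\}$ column by column from the right, each column from the bottom.
An initial segment cuts at most one wire in each of $m$ rows, in each column $m<i<2m$, and in the current column.
\end{itemize}
All edge congestions are at most $2m=k$.
\end{proof}

For Theorem~\ref{thm:lower}, regard the tensor entries as indeterminates.
The value of the network is then a polynomial with one monomial for each assignment $\sigma\in\{0,1\}^E$.
A cancellation-free program has instructions $0,\dots,N-1$.
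Each writes to one of $S$ registers the sum or product of two operands, which are registers, entries or nonnegative constants.
Registers start at zero, and the last instruction must produce the polynomial.

The next lemma combines the counting of parse trees, due to Jerrum and Snir~\cite{JS}, with a recursive division of time, as used by Beame, Beck and Impagliazzo~\cite{BBI} for resolution proofs.
A \emph{dyadic interval} has the form $[i2^l,(i+1)2^l)$ for integers $i,l\ge0$.

\begin{lemma}\label{lem:count}
For every such program there are a rooted contraction tree and distinct times $\tau(t)\in[0,N)$ for its internal vertices with the following property.
For an edge $e$ between internal vertices, let $I_e$ be the smallest dyadic interval containing the times of both ends.
If $\tau(t)$ lies in each of $I_{e_1},\dots,I_{e_j}$, where $j\ge0$, then the bag of $t$ and the edges $e_1,\dots,e_j$ together carry at most
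\[
\log(2N)+j\lambda
\]
distinct wires, where $\lambda=\log(2S\lceil\log N\rceil)$.
\end{lemma}

\begin{proof}
Trace the monomial of $\sigma$ back from the output.
At a sum, follow an operand that contains the current monomial.
At a product, factor the monomial between the operands, and follow the nonconstant factors.
The products with two nonconstant factors are the internal vertices of a rooted contraction tree, and their instruction numbers are its times.

Let $g$ be a value on this trace, and let $X$ be the set of tensors occurring in its traced monomial.
As nothing cancels, substituting any other monomial of $g$ for the traced one gives a monomial of the output.
So every monomial of $g$ involves exactly the tensors of $X$ and agrees with $\sigma$ on $\delta(X)$.
Thus $g$ determines the partial assignment $\sigma|_{\delta(X)}$, and this is the same for all $\sigma$ whose trace contains $g$.
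In particular, the operands of instruction $\tau(t)$ determine $\sigma$ on the bag of $t$.

The midpoint of $I_e$ separates the times of the two ends of $e$.
Some value on the trace between them is therefore in a register at that midpoint, and it determines $\sigma$ on the wires of $e$.
Given $\tau(t)\in I_e$, this value is specified by the length of $I_e$ and a register, for which there are at most $2^{\lambda-1}$ choices.
So for each $j$ there is a list of at most $N2^{j(\lambda-1)}$ partial assignments, independent of $\sigma$, that contains the restriction of $\sigma$ to every set of wires considered in the lemma.
The probability that a uniformly random $\sigma$ extends a member of the $j$th list with more than $\log(2N)+j\lambda$ wires, for some $j$, is less than
\[
\sum_{j\ge0}N2^{j(\lambda-1)}\cdot\frac{2^{-j\lambda}}{2N}=1.
\]
Take the tree of a $\sigma$ for which this does not happen.
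\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\rho L\le h-v$, we may assume that $\log N\le h$.
Then $\lambda\le v-\rho$.
Take the tree of Lemma~\ref{lem:count}, and put $a=\lfloor\log(2N)\rfloor-v$ and $\ell=a+2$.
Every bag has at most $v+a$ wires, so $a\ge0$ by Lemma~\ref{lem:rows}.
We claim that
\begin{equation}\label{eq:ell}
\ell\ge\rho\Bigl(\log\frac{h-v}{\ell}-2\Bigr).
\end{equation}
This is clear if $h-v<4\ell$, so assume otherwise.
Then $v+a<h-1$.

\emph{A moving bramble.}
For $1\le p\le h-v-a-1$, let $\mathcal B_p$ consist of all crosses, and of all unions of a column in $[p,p+a+1]$ with a subpath of a row that meets all of these columns.
The columns in question are full, so $\mathcal B_p$ is a bramble.
Choose an internal vertex $t_p$ whose bag hits it.
Let $W_p$ be the set of horizontal wires between columns $p$ and $p+\ell$.
Then $W_p$ and $W_q$ are disjoint whenever $|p-q|\ge\ell$.

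Let $F$ be the set of wires on a tree edge between $t_p$ and $t_{p+1}$.
It hits $\mathcal B_p\cap\mathcal B_{p+1}$ and has at most $v+a$ wires.
By Lemma~\ref{lem:rows}, at most $a$ of them are vertical, so $F$ misses one of the columns $p+1,\dots,p+a+1$.
The union of that column with the part of any row between columns $p$ and $p+\ell$ belongs to both brambles.
Hence $|F\cap W_p|\ge v$.
The same argument shows that the bag of $t_p$ has at least $v$ wires in $W_p$.

\emph{Halving.}
Let $m_j=(2^{j+1}-2)\ell+1$.
We show by induction on $j$ that every interval $J$ of at least $m_j$ indices has the following property.
There are $p\in J$ and at most $j$ edges $e$ with $\tau(t_p)\in I_e$ which, together with the bag of $t_p$, carry at least $(j+1)v$ wires of $\bigcup_{q\in J}W_q$.

The case $j=0$ was just shown.
Let $j\ge1$.
If the vertices $t_q$ with $q\in J$ all coincide, their bag alone has at least $\lceil m_j/\ell\rceil v\ge(j+1)v$ such wires.
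Otherwise consider the walk through these vertices in order, and choose an edge $e$ on it for which $I_e$ is longest.
Say that $e$ lies between $t_q$ and $t_{q+1}$.
The ends of each edge of the walk have their times in a common dyadic interval of that length.
As the walk is connected, $I_e$ contains the times of all its vertices.
Delete from $J$ the indices at distance less than $\ell$ from $q$.
An interval of at least $(m_j-2\ell+1)/2=m_{j-1}$ indices remains.
Apply the induction hypothesis to it, and add $e$, which contributes $v$ further wires from $W_q$.

\emph{Counting.}
There are $h-v-\ell+1$ indices, so we can take $j=\lfloor\log((h-v)/\ell)\rfloor-1$.
Lemma~\ref{lem:count} gives
\[
(j+1)v\le\log(2N)+j\lambda<v+a+1+j(v-\rho).
\]
Hence $j\rho<\ell$, which proves~\eqref{eq:ell}.

With $y=\ell/\rho$, inequality~\eqref{eq:ell} reads $y+\log y+2\ge L$, where $L\ge1$.
Either $y\ge L$ or $\log y\le\log L$, and in both cases $y\ge L-\log L-2$.
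Finally, $\log N\ge v+a-1=v+\rho y-3$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AC} S.~Aaronson and L.~Chen. Complexity-theoretic foundations of quantum supremacy experiments. In \emph{CCC}, 2017.
\bibitem{ACLPT} E.~Allender, S.~Chen, T.~Lou, P.~A. Papakonstantinou and B.~Tang. Width-parametrized SAT: time--space tradeoffs. \emph{Theory of Computing} 10, 2014.
\bibitem{BBI} P.~Beame, C.~Beck and R.~Impagliazzo. Time-space tradeoffs in resolution: superpolynomial lower bounds for superlinear space. In \emph{STOC}, 2012.
\bibitem{Bienstock} D.~Bienstock. On embedding graphs in trees. \emph{J. Combin. Theory Ser. B} 49, 1990.
\bibitem{Darwiche} A.~Darwiche. Recursive conditioning. \emph{Artificial Intelligence} 126, 2001.
\bibitem{DE} R.~Dechter and Y.~El Fattah. Topological parameters for time-space tradeoff. \emph{Artificial Intelligence} 125, 2001.
\bibitem{DMPS} K.~Deeds, T.~C. Merkl, R.~Pichler and D.~Suciu. The space-time complexity of sum-product queries. arXiv:2509.11920, 2025.
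\bibitem{Dorn} F.~Dorn. Dynamic programming and fast matrix multiplication. In \emph{ESA}, 2006.
\bibitem{DV} J.~M. Dudek and M.~Y. Vardi. Parallel weighted model counting with tensor networks. arXiv:2006.15512, 2020.
\bibitem{Gaspers} S.~Gaspers. A refutation of \#ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699, 2026.
\bibitem{GGW} J.~F. Geelen, A.~M.~H. Gerards and G.~Whittle. Branch-width and well-quasi-ordering in matroids and graphs. \emph{J. Combin. Theory Ser. B} 84, 2002.
\bibitem{JS} M.~Jerrum and M.~Snir. Some exact complexity results for straight-line computations over semirings. \emph{J. ACM} 29, 1982.
\bibitem{MS} I.~L. Markov and Y.~Shi. Simulating quantum computation by contracting tensor networks. \emph{SIAM J. Comput.} 38, 2008.
\bibitem{OG} B.~O'Gorman. Parameterization of tensor network contraction. In \emph{TQC}, 2019. arXiv:1906.00013.
\bibitem{omega} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, October 2026.
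\bibitem{Pednault} E.~Pednault et al. Pareto-efficient quantum circuit simulation using tensor contraction deferral. arXiv:1710.05867.
\bibitem{RS} N.~Robertson and P.~D. Seymour. Graph minors XIII: the disjoint paths problem. \emph{J. Combin. Theory Ser. B} 63, 1995.
\bibitem{ST} P.~D. Seymour and R.~Thomas. Graph searching and a min-max theorem for tree-width. \emph{J. Combin. Theory Ser. B} 58, 1993.
\bibitem{Thomas} R.~Thomas. A Menger-like property of tree-width: the finite case. \emph{J. Combin. Theory Ser. B} 48, 1990.
\end{thebibliography}

\end{document}
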